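# Polynomial spectral gaps for local mixers in linearly constrained quantum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that local mixers for the quantum alternating operator ansatz (QAOA⁺) have inverse-polynomial spectral gaps for several classes of linear equality constraints. Goldstein-Gelb and Lotshaw proved that $N-1$ operators, each on at most three qubits, connect all solutions of an $N$-variable constraint with sequential integer coefficients. We prove that the Laplacian of the same graph has gap at least $(2N)^{-48}$, for every right-hand side and every range of coefficients. The same bound holds, with operators on at most 14 qubits, for two jointly sequential constraints together with an optional Hamming weight constraint. A polynomial bound also holds for any fixed system of constraints on sequential blocks of variables. For three jointly sequential constraints, local mixers need not exist. As an application, the ground state of each gapped mixer can be prepared from any feasible bitstring in polynomial depth, without ancillas and within the feasible subspace.

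## I. Introduction

The quantum approximate optimization algorithm [1] and the quantum alternating operator ansatz (QAOA⁺) [2] are widely studied variational methods for combinatorial optimization. Following work on constrained quantum annealing [3], QAOA⁺ enforces constraints through a mixer that moves amplitude only between feasible solutions. Binkowski *et al.* [4] gave conditions under which such circuits converge to an optimum as the depth grows. The demanding condition is that the transitions of the mixer connect all feasible solutions.

The $XY$ mixer meets this condition for a Hamming weight constraint [5], while finding constraint-preserving operators is NP-hard in general [6]. Goldstein-Gelb and Lotshaw [7] proved connectivity for one constraint with coefficients $1,2,\ldots,k$, using $N-1$ two- and three-qubit operators, and posed the extension to several constraints as an open problem. Binkowski and Flannigan [8] recently used dynamic programming to build connecting families of polynomial size for equality constraints with polynomially bounded coefficients, including systems of them. Related results are known in algebraic statistics. In particular, work on logistic regression gives bounded connecting moves at fixed Hamming weight when the coefficient vectors fill an interval or a rectangle [9].

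A first limitation of these results is that connectivity is qualitative. The feasible set is usually exponentially large, so a connected transition graph can have an exponentially narrow bottleneck. Morris and Sinclair [10] ruled out such bottlenecks for knapsack *inequalities*, but their single-bit moves do not preserve an equality. A related difficulty is that the guarantee of Ref. [4] starts from the ground state of the mixer, for which Ref. [7] found no efficient circuit.

A second limitation concerns locality. A family of polynomial size may contain operators on a constant fraction of the qubits. We will see that neither bounded locality nor a polynomial gap is attainable by such families of block exchanges in the full generality of Ref. [8].

Here we obtain both properties for sequential constraints and for two extensions to multiple constraints. The main tool is a gap bound for arbitrary integer linear systems in terms of how well the vertices of the linear programming relaxation can be rounded. Its proof uses the canonical paths and complementary encodings of Jerrum and Sinclair [11], with paths that stay balanced with respect to the constraints, as in Ref. [10]. We construct the paths by repeated halving and rounding. Alon and Graur [12] used that procedure to find one balanced partition, and we adapt it to find a connected sequence of them.

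## II. Linear constraints, mixing families and spectral gaps

This section fixes notation and recalls the theorem that we strengthen. The new results begin in Sec. III.

### A. Linearly constrained problems

We minimize an objective over the feasible set

$$\Omega=\Big\{z\in\{0,1\}^N:\ \sum_i s_iz_i=b\Big\},\qquad s_i,b\in\mathbb Z^t, \tag{1}$$

where $N\ge2$ and there are $t\ge1$ constraints. The feasible subspace is $\mathcal S=\operatorname{span}\{|z\rangle:z\in\Omega\}$. We write $|z-z'|$ for Hamming distance.

A single constraint is *sequential* if its coefficients take exactly the values $1,\ldots,k$, with the value $1$ occurring at least twice. As in Ref. [7], $[\kappa,l]$ labels the $l$th variable with coefficient $\kappa$. The range $k$ may be as large as $N-1$.

### B. Mixing families and convergence

Let $I,J$ be disjoint sets of variables, not both empty, with $\sum_{i\in I}s_i=\sum_{j\in J}s_j$. The corresponding *exchange operator* is

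$$M_{I,J}=M_{J,I}=|1_I0_J\rangle\langle0_I1_J|+|0_I1_J\rangle\langle1_I0_J|. \tag{2}$$

Let $\mathcal E_\mu$ be the set of exchange operators with $|I|+|J|\le\mu$. The merge operators of Ref. [7] are those with $|J|=1$. For a sequential constraint, the minimal family $\mathcal F_{\min}$ consists of

- $M_{[\kappa,l],[\kappa,l+1]}$, whenever both variables exist;
- $M_{\{[1,1],[\kappa,1]\},[\kappa+1,1]}$, for $2\le\kappa<k$;
- $M_{\{[1,1],[1,2]\},[2,1]}$, if $k\ge2$.

A set $\mathcal F$ of exchange operators defines a graph $G(\mathcal F)$ on $\Omega$, with an edge whenever a member of $\mathcal F$ maps one string to the other. The operators $-M_{I,J}$ preserve $\mathcal S$ and are entrywise nonpositive. They therefore form a *mixing family* in the sense of Refs. [4, 7] exactly when $G(\mathcal F)$ is connected. For any mixing family, QAOA⁺ started in the ground state of the mixer on $\mathcal S$ comes arbitrarily close to the optimal subspace at sufficient depth [4, Theorem 12].

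The main theorem of Ref. [7] states that, for a sequential constraint, $G(\mathcal F)$ is connected for every family of merge operators containing $\mathcal F_{\min}$.

### C. Spectral gap of a mixing family

On $\mathcal S$, the Laplacian of $G(\mathcal F)$ is $\sum_{\mathcal F}(M_{I,J}^2-M_{I,J})$. It differs from the mixer $-\sum_{\mathcal F}M_{I,J}$ by diagonal terms on the same qubits.

We also allow external fields $\theta\in\mathbb R^N$, using the standard correspondence between reversible Markov chains and Hamiltonians [13]. With $\eta=\frac12(\sum_{i\in I}\theta_i-\sum_{j\in J}\theta_j)$, set

$$L_{I,J}(\theta)=\frac{e^{-\eta}|1_I0_J\rangle\langle1_I0_J|+e^{\eta}|0_I1_J\rangle\langle0_I1_J|-M_{I,J}}{\cosh\eta},\qquad L_{\mathcal F}(\theta)=\sum_{M_{I,J}\in\mathcal F}L_{I,J}(\theta). \tag{3}$$

The Laplacian is the case $\theta=0$. Each $L_{I,J}(\theta)-2$ is entrywise nonpositive, so up to constant shifts these terms also form a mixing family when $G(\mathcal F)$ is connected.

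Let $\pi(z)\propto e^{\theta\cdot z}$ be a probability distribution on $\Omega$. For $|\psi\rangle=\sum_z\sqrt{\pi(z)}f(z)|z\rangle$ with $f$ real, substitution gives

$$\langle\psi|L_{\mathcal F}(\theta)|\psi\rangle=\sum_{\{z,z'\}}\frac{2\pi(z)\pi(z')}{\pi(z)+\pi(z')}\big(f(z)-f(z')\big)^2, \tag{4}$$

where the sum runs over the edges of $G(\mathcal F)$. Hence $|\psi_\theta\rangle=\sum_z\sqrt{\pi(z)}|z\rangle$ is a ground state with energy zero.

For $|\Omega|\ge2$, the *gap* $\lambda_{\mathcal F}(\theta)$ is the second smallest eigenvalue on $\mathcal S$, counted with multiplicity. It is the minimum of (4) over all $f$ with $\operatorname{Var}_\pi f=1$, so it cannot decrease when $\mathcal F$ is enlarged. It is positive exactly when $G(\mathcal F)$ is connected. The theorem of Ref. [7] is thus equivalent to $\lambda_{\mathcal F_{\min}}(0)>0$.

## III. Gapped mixers for one or several sequential constraints

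We first describe two ways of extending sequential coefficients to multiple constraints.

**Jointly sequential constraints.** Sequential coefficients leave no holes in an interval. We can ask the same of coefficient vectors $v_1,\ldots,v_N\in\mathbb Z^d$. A system is *jointly sequential of dimension $d$* if it has one of two forms.

- **(J)** The constraints are $\sum_iv_iz_i=b$. Every nonzero lattice point of $K=\operatorname{conv}\{0,v_1,\ldots,v_N\}$ occurs at least $d$ times among the $v_i$. Here $t=d$.
- **(JH)** The constraints are $\sum_iv_iz_i=b$ and $\sum_iz_i=b_0$. Every lattice point of $K=\operatorname{conv}\{v_1,\ldots,v_N\}$ occurs at least $d$ times. Here $t=d+1$.

A sequential constraint has form (J) with $d=1$. An example of (JH) with $d=2$ is the selection of a prescribed number of items with prescribed total weight and price, when each pair in $\{1,\ldots,k\}^2$ occurs at least twice. Any other convex lattice polygon is allowed, as are negative coefficients.

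**Block sequential constraints.** Partition the variables into $m$ blocks. Give variable $i$ a weight $\kappa_i$, so that the weights in block $j$ take exactly the values $1,\ldots,k_j$. The constraints are

$$Uy=b,\qquad y_j=\sum_{i\in\text{block }j}\kappa_iz_i, \tag{5}$$

for an integer $t\times m$ matrix $U$. Every system with coefficients in $[-\Delta,\Delta]$ has this form with $m\le(2\Delta+1)^t$, by grouping equal columns and setting all weights to one. In general the $k_j$ may grow with $N$.

### A. Spectral gap guarantee

**Theorem III.1.** *Let the right-hand side be arbitrary with $|\Omega|\ge2$. Let $\mathcal F$ be a set of exchange operators, let $\theta\in\mathbb R^N$, and put $W=\exp(\max_i|\theta_i|)$.*

*(a) For a sequential constraint and $\mathcal F\supseteq\mathcal F_{\min}$,*

$$\lambda_{\mathcal F}(\theta)\ge(2NW)^{-48}.$$

*(b) The same bound holds for a jointly sequential system of dimension $d\le2$ and $\mathcal F\supseteq\mathcal E_{14}$.*

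*(c) For a block sequential system there are $\mu$ and $c$, depending only on $U$, such that $\lambda_{\mathcal F}(\theta)\ge(2NW)^{-c}$ whenever $\mathcal F\supseteq\mathcal E_\mu$.*

*In particular, $\mathcal F$ gives a mixing family in each case.*

Part (a) covers every instance and every family in the main theorem of Ref. [7].

All three parts come from one principle. Let $P=\{x\in[0,1]^N:\sum_is_ix_i=b\}$. We say that (1) has *rounding radius at most $r$* if, for every vertex $x$ of $P$, some $z\in\Omega$ differs from $x$ in at most $r$ of the coordinates where $x_i\in\{0,1\}$.

**Theorem III.2.** *If a system (1) with $|\Omega|\ge2$ has rounding radius at most $r$, then every set of exchange operators $\mathcal F\supseteq\mathcal E_{2r+t+1}$ satisfies*

$$\lambda_{\mathcal F}(\theta)\ge(2NW)^{-(4r+7t+7)}.$$

*Outline of the proofs.* Both theorems are proved in full in Appendix A. We join two feasible strings $X,Y$ through vertices of $P$ that copy each integer coordinate from either $X$ or $Y$. A recursive construction ensures that the pattern of copying always belongs to a fixed list of size $N^{O(t)}$. Rounding these vertices gives a path in $\Omega$. A point of the path, the rounded complementary point and $O((r+t)\log N)$ further bits determine $X$ and $Y$. No edge is then used by too many paths, which gives Theorem III.2.

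Parts (b) and (c) follow by bounding the rounding radius. For part (a), we also simulate each small exchange using $\mathcal F_{\min}$ while disturbing only a bounded number of bits at any time.

### B. Preparing the adiabatic initial state

Under the hypotheses of Theorem III.1, the unique ground state of $L_{\mathcal F}(0)$ on $\mathcal S$ is the uniform superposition $|\psi_0\rangle$ of feasible strings. Ref. [7] proposed reaching the ground state of a mixer adiabatically from a known feasible string $z^o$, and showed that a finite time suffices. The dependence on $W$ in Theorem III.1 gives a polynomial-time version of that idea. We start with fields that pin the state to $z^o$ and turn them off:

$$\theta_i(\tau)=(1-\tau)(2z_i^o-1)\ln(18N/\epsilon^2),\qquad 0\le\tau\le1. \tag{6}$$

**Theorem III.3.** *In the three cases of Theorem III.1, take $\mathcal F=\mathcal F_{\min}$, $\mathcal E_{14}$ and $\mathcal E_\mu$, respectively, with $U$ fixed in case (c). For $0<\epsilon<1$ there are $p=(N/\epsilon)^{O(1)}$ and $\beta>0$ such that, for every $z^o\in\Omega$, the state*

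$$\prod_{l=1}^{p}\ \prod_{M_{I,J}\in\mathcal F}e^{-i\beta L_{I,J}(\theta(l/p))}\,|z^o\rangle \tag{7}$$

*is within $\epsilon$ of $|\psi_0\rangle$ up to a global phase. The layers act in order of increasing $l$.*

The proof is in Appendix B. By Euler decomposition, each gate in (7) is a rotation generated by $M_{I,J}$ between two diagonal gates on the same qubits. For a sequential constraint, a layer has $N-1$ gates on at most three qubits each. The uniform state could also be loaded from subset-sum counts using work registers, in the manner of Ref. [14]. The circuit (7) needs no ancillas, and every gate preserves feasibility.

## IV. Case studies

In this section we examine instances that limit how far Theorem III.1 can be extended. First, some polynomial decay is necessary in part (a). For $k=b=1$ the graph $G(\mathcal F_{\min})$ is a path on $N$ vertices, with gap $2-2\cos(\pi/N)\le\pi^2/N^2$.

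Next, polynomially bounded coefficients suffice for a connecting family of polynomial size [8], but not for a polynomial gap.

**Proposition IV.1.** *For the constraint $kz_0+z_1+\cdots+z_{3k}=2k$ on $N=3k+1$ variables, every set $\mathcal F$ of exchange operators satisfies $\lambda_{\mathcal F}(0)\le2N|\mathcal F|(16/27)^k$.*

*Proof.* Each value of $z_0$ is taken by $\binom{3k}{k}$ feasible strings. We have $\binom{3k}{k}\ge(27/4)^k/N$, because $k$ is the mode of the binomial distribution with parameters $3k$ and $1/3$. An exchange operator that flips $z_0$ acts on at least $k+1$ qubits, so it contributes at most $4^k$ edges. Taking $f=2z_0-1$ in (4) gives $\lambda_{\mathcal F}(0)\le2|\mathcal F|4^k/\binom{3k}{k}$. ∎

Finally, the dimension in part (b) cannot be increased, and the joint condition cannot be replaced by a condition on each constraint separately.

**Proposition IV.2.** *There are jointly sequential systems of dimension three, with $N$ arbitrarily large, for which no family of operators on at most $N/4$ qubits each connects $\Omega$. The same holds for certain systems of two constraints whose nonzero coefficients are separately sequential.*

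*Proof.* Let $k\ge4$. Take three copies each of $(0,0,1)$, $(1,k,1)$ and $(j,j,0)$ for $1\le j\le k$, together with $k-1$ copies of $(0,1,0)$. Then $N=4k+5$.

The hull $K$ lies between heights $0$ and $1$. At height $0$ it is the triangle with vertices $(0,0)$, $(k,k)$, $(0,1)$, whose lattice points are $(0,1)$ and the points $(j,j)$. At height $1$ it is the segment from $(0,0)$ to $(1,k)$, which has no interior lattice point. The system therefore has form (J).

Set $b=(1,k,1)$. A solution selects exactly one vector with nonzero first coordinate. It consists either of one copy of $(1,k,1)$, or of one $(1,1,0)$, one $(0,0,1)$ and all $k-1$ copies of $(0,1,0)$. Solutions of different types are at distance $k+2>N/4$.

For the second claim, delete the third constraint and the variables with vector $(0,0,1)$. Now $N=4k+2$, and the two types are at distance $k+1>N/4$. ∎

## V. Conclusions

We strengthened the connectivity theorem for sequential constraints to an inverse-polynomial gap, with the same transitions and no additional hypothesis. We obtained local gapped mixers for jointly sequential systems up to dimension two, which is the largest dimension possible, and for block sequential systems with any fixed number of constraints. The gap also gives polynomial-depth circuits for the adiabatic initial state.

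The bounds concern the mixers (3), including their diagonal terms. They do not bound the gap of $-\sum M_{I,J}$ alone, or the gap during a subsequent interpolation to an arbitrary objective. We have not optimized the exponent in Theorem III.1(a). Its best value at zero field lies between $2$ and $48$, and determining it is a natural next step. It would also be useful to reduce the locality in part (b).

## Appendix A: Proofs of Theorems III.1 and III.2

We prove a general gap bound, then the rounding bounds, then the routing bound for $\mathcal F_{\min}$. The theorems are assembled at the end.

### 1. Proof that rounding implies a gap

The *word* of $h\in[0,1]^N$ is the element of $\{0,1,\ast\}^N$ obtained by replacing each fractional coordinate with a star.

Consider a polytope $\{h\in[0,1]^N:\sum_ih_iw_i=\text{const}\}$ with $w_i\in\mathbb R^t$. If $F$ is the set of fractional coordinates of $h$, the smallest face containing $h$ has dimension $|F|-\operatorname{rank}(w_i)_{i\in F}$. Thus $h$ is a vertex exactly when these vectors are linearly independent. A vertex has at most $t$ stars and is determined by its word. A point on an edge has at most $t+1$ stars.

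**Lemma A.1.** *Suppose the rounding radius is at most $r$. Put $\mu=2r+t+1$ and let $\mathcal F\subseteq\mathcal E_\mu$. Suppose that for all $z,z'\in\Omega$ with $|z-z'|\le\mu$ there is a walk from $z$ to $z'$ in $G(\mathcal F)$ with at most $\ell$ edges, whose vertices, except possibly the last, are within distance $\rho$ of $z$. Then*

$$\lambda_{\mathcal F}(\theta)\ge\ell^{-1}(2N)^{-(\rho+2r+7t+7)}\,W^{-(\rho+2\mu)}.$$

*Proof.* For each vertex $x$ of $P$, fix a rounding $\phi(x)\in\Omega$ that changes at most $r$ integer coordinates. Take $\phi(x)=x$ when $x\in\Omega$.

*Construction of paths.* For distinct $X,Y\in\Omega$, put $w_i=(Y_i-X_i)s_i$, so that $\sum_iw_i=0$. Let

$$Q=\Big\{h\in[0,1]^N:\sum_ih_iw_i=0\Big\}. \tag{A1}$$

Lemma A.2 below gives a walk along edges of $Q$ from $\mathbf 0$ to $\mathbf 1$ whose words lie in a set $\Sigma_N$. This set does not depend on $X,Y$, and $|\Sigma_N|\le(2N)^{3.2(t+1)}$. After erasing loops, the walk has at most $|\Sigma_N|$ vertices.

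For $h\in Q$ define two points of $P$ by

$$x(h)_i=X_i+h_i(Y_i-X_i),\qquad x'(h)=X+Y-x(h).$$

If $h$ is a vertex, the $w_i$ at its stars are linearly independent. At these positions $X_i\ne Y_i$, and the $s_i$ are linearly independent. So $x(h)$ and $x'(h)$ have the same fractional coordinates as $h$, and both are vertices of $P$.

Consecutive vertices of the walk agree and are integral outside a set of at most $t+1$ coordinates. The corresponding strings $\phi(x(h))$ are therefore within distance $\mu$. Join them by the assumed walks and erase loops. This gives a path $\Gamma_{XY}$ from $X$ to $Y$ in $G(\mathcal F)$ with at most $\ell|\Sigma_N|$ edges.

*Load on an edge.* Fix a directed edge $(Z,Z')$. For each pair $(X,Y)$ whose path uses it, choose a vertex $h$ of the walk in $Q$ with $|Z-\phi(x(h))|\le\rho$, and put $V=\phi(x'(h))\in\Omega$. Outside the stars of $h$, the string $Z$ differs from $x(h)$ in at most $\rho+r$ positions, and $V$ differs from $x'(h)$ in at most $r$ positions.

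Given $Z$ and $V$, the pair $(X,Y)$ is determined by these two sets of positions, the word of $h$, and the values of $X$ at the stars. Indeed, these data give $x(h)$ and $x'(h)$ outside the stars. We have $(X_i,Y_i)=(x(h)_i,x'(h)_i)$ where $h_i=0$, the reversed pair where $h_i=1$, and $Y_i=1-X_i$ at the stars. There are at most $(N+1)^j$ sets of at most $j$ positions. Hence each $V$ arises from at most

$$R=2^t\,|\Sigma_N|\,(N+1)^{\rho+2r}$$

pairs.

At a star, $X_i+Y_i=1$. It follows that $\|X+Y-Z-V\|_1\le\rho+2r+t\le\rho+\mu$. Since also $|Z-Z'|\le\mu$,

$$\pi(X)\pi(Y)\le W^{\rho+\mu}\pi(Z)\pi(V)\le W^{\rho+2\mu}\min\{\pi(Z),\pi(Z')\}\,\pi(V).$$

Summing over pairs and using $\sum_V\pi(V)=1$ gives

$$\sum_{(X,Y):\,(Z,Z')\in\Gamma_{XY}}\pi(X)\pi(Y)\le R\,W^{\rho+2\mu}\min\{\pi(Z),\pi(Z')\}. \tag{A2}$$

*The gap.* Apply the Cauchy–Schwarz inequality along each path and then (A2). Each edge has two directions, so

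$$\begin{aligned}\operatorname{Var}_\pi f&=\tfrac12\sum_{X,Y}\pi(X)\pi(Y)\big(f(X)-f(Y)\big)^2\\ &\le\ell\,|\Sigma_N|\,R\,W^{\rho+2\mu}\sum_{\{Z,Z'\}}\min\{\pi(Z),\pi(Z')\}\big(f(Z)-f(Z')\big)^2.\end{aligned}$$

The last sum is at most (4). Finally, $2^t\le(2N)^{t/2}$ gives $|\Sigma_N|R\le(2N)^{\rho+2r+7t+7}$. ∎

The next lemma supplies the walk used above. Its point is that one short list of words serves for all choices of the vectors.

**Lemma A.2.** *For each $t\ge1$ there are sets $\Sigma_N\subseteq\{0,1,\ast\}^N$, with $|\Sigma_N|\le(2N)^{3.2(t+1)}$ for $N\ge2$, that have the following property. Whenever $w_1,\ldots,w_N\in\mathbb R^t$ sum to zero, there is a walk from $\mathbf 0$ to $\mathbf 1$ along edges of the polytope (A1) on which every point has its word in $\Sigma_N$.*

*Proof.* Let $\Sigma_1=\{0,1,\ast\}$. For $N\ge2$, group the coordinates into $\bar N=\lceil N/2\rceil$ consecutive pairs, the last possibly a singleton. To *double* a word or vector of length $\bar N$, copy each entry to the members of its group.

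Let $\Sigma_N$ consist of all words with at most $t+1$ stars that arise by doubling a word of $\Sigma_{\bar N}$ and then replacing some stars by digits. A doubled word has at most $2(t+1)$ stars, so $|\Sigma_N|\le9^{t+1}|\Sigma_{\bar N}|$. Since $|\Sigma_2|\le9$, we obtain

$$|\Sigma_N|\le9^{(t+1)\lceil\log_2N\rceil}\le(2N)^{3.2(t+1)}\qquad(N\ge2).$$

We construct the walk by induction on $N$. For $N=1$ we have $w_1=0$ and $Q=[0,1]$.

For $N\ge2$, sum the $w_i$ within each group and let $\bar Q$ be the resulting polytope. Doubling maps $\bar Q$ into $Q$. By induction, $\bar Q$ has a suitable walk, with edges $E_1,\ldots,E_n$. Let $\sigma_j$ be the doubled word of the midpoint of $E_j$. Let $Q_j$ be the face of $Q$ consisting of the points that agree with all digits of $\sigma_j$.

The face $Q_j$ contains the double of every point of $E_j$. Hence $\mathbf 0\in Q_1$, $\mathbf 1\in Q_n$, and each $Q_j\cap Q_{j+1}$ is a nonempty face of $Q$. Choose a vertex $h^j$ of that face, and put $h^0=\mathbf 0$, $h^n=\mathbf 1$. The graph of a polytope is connected, so $h^{j-1}$ can be joined to $h^j$ along edges of $Q_j$. These are also edges of $Q$. Every point on them has at most $t+1$ stars and agrees with the digits of $\sigma_j$, so its word lies in $\Sigma_N$. Concatenating these walks completes the induction. ∎

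### 2. Proof that the rounding radius is bounded

**Lemma A.3.** *A jointly sequential system of dimension $d\le2$ has rounding radius at most $2d+1$, for every integer right-hand side.*

*Proof.* Let $x$ be a vertex of $P$ with fractional set $F\ne\emptyset$, so $|F|\le t$. The point $\mathbf 1-x$ is a vertex for another integer right-hand side, and complementing a rounding of it gives a rounding of $x$. We may thus assume that $\omega=\sum_{i\in F}x_i\le t/2$. In form (J) this gives $\omega\le1$. In form (JH), $\omega$ is a positive integer at most $3/2$, so $\omega=1$.

Let $z^0$ be $x$ with its fractional entries set to zero, and put $y=\sum_{i\in F}x_iv_i\in\mathbb Z^d$. We must modify $z^0$ so that its coefficient sum increases by $y$. In form (JH) its Hamming weight must also increase by one.

Call a lattice point of $K$ *open* if it equals $v_i$ for some $i$ with $z^0_i=0$. In form (J), also call the origin open. By the bounds on $\omega$, the point $y$ is a convex combination of open points. Among the simplices with open vertices that contain $y$, choose one, $T$, with the fewest lattice points. Let its vertices be $p_0,\ldots,p_{d'}$, where $d'\le d$.

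No other lattice point of $T$ is open. Otherwise, subdividing $T$ at such a point would give a simplex with open vertices that contains $y$, lies in $T$, and omits a vertex of $T$.

Write $y=\sum_j\alpha_jp_j$ in barycentric coordinates. The lattice point

$$q=\sum_jp_j-y=\sum_j(1-\alpha_j)p_j$$

lies in $d'T$. We claim that it is a sum of $d'$ lattice points $q_1,\ldots,q_{d'}$ of $T$. This is immediate for $d'\le1$. For $d'=2$ we use the standard argument for lattice polygons. Triangulate $T$ into lattice triangles containing no lattice points except their vertices. By Pick's theorem, two edge vectors of each such triangle form a basis of $\mathbb Z^2$. One triangle contains $q/2$, so $q$ is a combination of its vertices with nonnegative integer coefficients summing to two.

We now have

$$y=p_0+\cdots+p_{d'}-q_1-\cdots-q_{d'}.$$

The $j$th barycentric coordinates of $q_1,\ldots,q_{d'}$ sum to $1-\alpha_j\le1$, so $p_j$ occurs at most once among them. Cancel all such occurrences. The remaining $q$'s are not open. Each is therefore the coefficient vector of at least $d\ge d'$ variables, all equal to one in $z^0$.

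Switch off a distinct variable for each remaining $q_j$. Switch on a variable for each remaining $p_j$, doing nothing for the origin in form (J). The coefficient sum increases by $y$, and in form (JH) the Hamming weight increases by one. At most $2d'+1$ bits have changed. ∎

**Lemma A.4.** *Let $\delta\ge1$ be an integer bounding the absolute values of all subdeterminants of $U$. A block sequential system with $\Omega\ne\emptyset$ has rounding radius at most $3t+2m^2\delta$.*

*Proof.* Let $x$ be a vertex of $P$, with block sums $y_j$. Columns in the same block are parallel, so each block has at most one fractional coordinate $x_i$. Lower it to $\lfloor\kappa_ix_i\rfloor/\kappa_i$. If it is still fractional, apply Lemma A.3 with $d=1$ to that block alone. This yields a binary string with block sums $\lfloor y_j\rfloor$ and changes at most $3t$ integer coordinates of $x$.

We use the following case of the proximity theorem of Cook *et al.* [15]. Suppose $A$ is an integer matrix with $m$ columns and all subdeterminants at most $\delta$ in absolute value. If $\{y:Ay\le a\}$ contains an integer point, then each of its points is within $\ell_\infty$ distance $m\delta$ of one of its integer points.

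Apply this to $Uy=b$, $0\le y_j\le\sum_{i\in\text{block }j}\kappa_i$. We get an integer solution $y'$ with $|y'_j-\lfloor y_j\rfloor|\le m\delta$ for all $j$.

A block sum that is not maximal can be raised by one with at most two flips. Switch on a zero variable of least weight $\kappa$ and, if $\kappa>1$, switch off a variable of weight $\kappa-1$. The complementary operation lowers a positive block sum by one. So at most $2m^2\delta$ further flips produce the block sums $y'$, and hence a feasible string. ∎

### 3. Proof that the minimal family simulates small exchanges

**Lemma A.5.** *For a sequential constraint, let $X,Y\in\Omega$ satisfy $|X-Y|\le D$. Then $G(\mathcal F_{\min})$ has a walk from $X$ to $Y$ with at most $(Dk+1)(D+10)N$ edges that stays within distance $D+15$ of $X$.*

*Proof.* Put $u=[1,1]$. For $1\le\kappa\le k$, let *row $\kappa$* consist of the variables of coefficient $\kappa$ other than $u$. Every row is nonempty. Its *head* is $[1,2]$ if $\kappa=1$ and $[\kappa,1]$ otherwise.

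Regard ones as particles, and regard row $\kappa$ as a site whose capacity is its number of variables. Add a fictitious site $0$ of capacity $N$, filled so that the total number of particles is $N$. Norms $\|\cdot\|$ of occupation vectors are $\ell_1$ norms over the sites $\kappa\ge1$.

The operators of $\mathcal F_{\min}$ act in two ways. A *swap* exchanges neighbors within a row. An upward *hop* moves a particle from the head of row $\kappa-1$ to the head of row $\kappa$ and changes $z_u$ from one to zero. A downward hop is its reverse. The hops between sites $0$ and $1$ come from $M_{[1,1],[1,2]}$, with no head condition at site $0$.

*Step 1: occupation numbers.* Let $n,n'$ be the occupation vectors of $X,Y$, so $\|n'-n\|\le D$. Write

$$n'-n=\sum_j(e_{c_j}-e_{a_j}),\qquad a_1\le a_2\le\cdots,\quad c_1\le c_2\le\cdots, \tag{A3}$$

where $e_a$ is a unit vector and no site is both a source $a_i$ and a sink $c_j$. There are at most $D$ terms.

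Starting from $n$, carry out the upward transfers $a_j<c_j$ one after another by Lemma A.6 below. This is possible because after any set of completed transfers each occupation lies between its values in $n$ and $n'$. We obtain a list of upward hops. Starting again from $n$, the downward transfers give a list of downward hops.

We claim that every interleaving of the two lists keeps all occupations between zero and capacity. Let transfer $i$ be upward and transfer $j$ downward. If $i<j$ then $a_i<c_i\le c_j<a_j$, and if $j<i$ then $c_j<a_j\le a_i<c_i$. The two intervals can thus share only a common sink or a common source. A site touched by both lists is therefore an endpoint of every transfer that touches it, and its occupation moves monotonically from $n_\kappa$ to $n'_\kappa$. Any other site evolves as it does under one list alone. This proves the claim.

By feasibility of $X$ and $Y$, the number of upward hops minus the number of downward hops is

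$$\sum_\kappa\kappa(n'_\kappa-n_\kappa)=X_u-Y_u.$$

We can therefore exhaust the lists by strict alternation, starting upward if $X_u=1$ and downward if $X_u=0$. Before each hop, $z_u$ then has the required value. There are at most $Dk$ hops.

At any time at most two transfers are unfinished. By Lemma A.6, the current vector $\nu$ differs from $n$ by some of the signed unit vectors in (A3), plus at most two vectors of norm at most three. Hence $\|\nu-n\|\le D+6$.

*Step 2: bitstrings.* Until the final count, distances ignore the bit $u$. For a hop starting at $\nu$, choose a feasible string with occupations $\nu$ at distance exactly $\|\nu-n\|$ from $X$. At most one transposition in each affected row places a one at the departure head and a zero at the arrival head. Call the result $Z^-$, and call its image under the hop $Z^+$. Both differ from the chosen string in at most four positions, so both are within $D+10$ of $X$.

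It remains to join $X$ to the first $Z^-$, each $Z^+$ to the next $Z^-$, and the last $Z^+$ to $Y$. If there are no hops, we join $X$ directly to $Y$. Each of these pairs has equal occupations and the same value of $z_u$. Its members differ in at most $2(D+10)$ positions, hence by at most $D+10$ disjoint transpositions within rows.

Each transposition changes the distance to $X$ by a fixed amount, $-2$, $0$ or $2$. Performing them in increasing order of this amount keeps the distance at most $D+10$. Apply Lemma A.6 within a row, with capacities one, to realize each transposition by fewer than $N$ swaps. This temporarily adds at most four to the distance.

Restoring the bit $u$ gives the bound $D+15$. There are at most $Dk$ hops and $Dk+1$ joining segments, which gives the stated length. ∎

The remaining lemma moves a particle past full sites while changing few occupations at a time.

**Lemma A.6.** *Consider sites on a line with positive integer capacities and an occupation vector $\nu$. Suppose site $a$ is nonempty and site $c\ne a$ is not full. Then $\nu$ can be changed to $\nu-e_a+e_c$, respecting capacities, by moving one particle toward $c$ across each bond between $a$ and $c$ in a suitable order. After each move the vector is within $\ell_1$ distance three of $\nu-e_a$.*

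*Proof.* By symmetry assume $a<c$. Let $p_0=a$, and let $p_1<p_2<\cdots$ be the sites in $(a,c]$ that are not full. The last of these is $c$.

Suppose we have reached $\nu-e_a+e_{p_j}$, as is initially true with $j=0$. Move a particle from $q$ to $q+1$ for $q=p_{j+1}-1,\ldots,p_j$, in that order. Site $q$ is nonempty because it is full or equals $p_j$. Site $q+1$ has room because it equals $p_{j+1}$ or has just lost a particle. After the move the vector is $\nu-e_a+e_{p_j}+e_{p_{j+1}}-e_q$. At $q=p_j$ this equals $\nu-e_a+e_{p_{j+1}}$, and we continue with the next $j$. ∎

### 4. Completion of the proofs

By monotonicity of the gap, it suffices to treat the smallest family in each statement.

For Theorem III.2, apply Lemma A.1 to $\mathcal E_{2r+t+1}$ with $\ell=1$ and $\rho=0$. The exponents of $2N$ and $W$ are $2r+7t+7$ and $4r+2t+2$. Both are at most $4r+7t+7$.

For Theorem III.1(a), we have $t=1$, and Lemma A.3 allows $r=3$, so $\mu=8$. Lemma A.5 with $D=8$ and $k\le N-1$ gives $\rho=23$ and $\ell\le144N^2\le(2N)^5$. Lemma A.1 then yields $\lambda_{\mathcal F_{\min}}(\theta)\ge(2N)^{-48}W^{-39}$.

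For part (b), we have $t\le3$, and Lemma A.3 allows $r=5$. Theorem III.2 applies with $2r+t+1\le14$ and $4r+7t+7\le48$.

For part (c), take $r=3t+2m^2\delta$ from Lemma A.4. Theorem III.2 gives the result with $\mu=2r+t+1$ and $c=4r+7t+7$. ∎

## Appendix B: Proof of Theorem III.3

If $|\Omega|=1$ there is nothing to prove. Put $W_0=18N/\epsilon^2$. The fields (6) give $\pi(z)\propto W_0^{-(1-\tau)|z-z^o|}$. At $\tau=0$,

$$\pi(z^o)\ge(1+1/W_0)^{-N}\ge1-N/W_0,$$

and therefore

$$\big\||z^o\rangle-|\psi_{\theta(0)}\rangle\big\|^2=2-2\sqrt{\pi(z^o)}\le2N/W_0=\epsilon^2/9.$$

Let $H(\tau)$ be the restriction of $L_{\mathcal F}(\theta(\tau))$ to $\mathcal S$. By Theorem III.1, its gap is at least $g=(2NW_0)^{-c}$ for all $\tau$, where $c=48$ in cases (a) and (b).

The nonzero entries of a term (3) are $1\pm\tanh\eta$ and $-1/\cosh\eta$. These functions and their first two derivatives are bounded. Each $\eta$ is affine in $\tau$ with slope $O(\ln W_0)$, because the operators act on a bounded number of qubits. Hence $\|H'\|$ and $\|H''\|$ are at most some $\Lambda=O(|\mathcal F|\ln^2W_0)$, and $|\mathcal F|=N^{O(1)}$.

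We use the adiabatic theorem in the following form [16, Theorem 3]. Suppose $H(\tau)$ is twice continuously differentiable, has a nondegenerate ground state with gap at least $g$, and satisfies $\|H'\|,\|H''\|\le\Lambda$. Then evolution over total time $T$ carries the initial ground state to the final one, up to a phase, with error

$$O\!\left(\frac1T\Big(\frac{\Lambda}{g^2}+\frac{\Lambda^2}{g^3}\Big)\right).$$

Some $T=(N/\epsilon)^{O(1)}$ makes this error at most $\epsilon/3$.

Divide the evolution into $p$ steps of length $\beta=T/p$. Replacing $H$ by $H(l/p)$ during step $l$ causes a total error of at most $T\Lambda/p$. Each term of $H$ has norm at most two, so splitting every step into the gates of (7) adds a total error of $O(T^2|\mathcal F|^2/p)$. Some $p=(N/\epsilon)^{O(1)}$ makes these two errors sum to at most $\epsilon/3$. None of the bounds depends on $z^o$. Adding the initial, adiabatic and discretization errors proves the theorem. ∎
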